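# The Full Step Is the Slow Step: Local Rates of the Self-shifting Newton Method for Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The S5N method minimizes the dual of quadratically regularized optimal transport along shifted Newton directions, and it leaves the step size almost free. We ask how this choice affects the local rate when the dual solutions are not isolated. The answer is discontinuous at step size one. With full steps, S5N converges only linearly on an open set of $5\times5$ costs and starting points. On open sets of $n\times n$ problems, the full-step iteration contracts by only $1-\Theta(n^{-2})$ per step, however small the shifts are. Gradient descent achieves the same order on these problems. In contrast, backtracking from any fixed $\bar\eta<1$ gives the asymptotic factor $1-\bar\eta$ on every problem and from every starting point. Letting the step size approach one at a controlled speed gives Q-quadratic convergence, with no regularity assumption and no change to the Newton system.

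## 1 Introduction

Quadratically regularized optimal transport (QROT; Blondel et al., 2018; Lorenz et al., 2021) is a standard way to compute sparse transport plans. Its dual objective is convex and piecewise quadratic, which invites Newton's method. Sparsity also creates the main difficulty. If the support of the plan is disconnected, the dual solutions can form a polyhedron of large dimension. At its corners the gradient is not differentiable, and singular generalized Hessians occur arbitrarily close by.

The paper *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport*, which we call the S5N paper, proposes an algorithm for this setting. The algorithm shifts the generalized Hessian by a multiple of $\|\nabla f\|^\delta$. Its distinctive feature is that any step sizes in a fixed positive interval are allowed. The recommended rule takes the full step whenever that step lowers the objective.

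The local analysis of that paper does not reach the corners. Its Assumption 3(3) forces the gradient to be differentiable near the solution, which for QROT means strict complementarity. We therefore ask: **which step size should S5N use near a degenerate solution, and what rate does it obtain?**

One expects the full step to be best. We prove the following instead.

1. **Full steps lose superlinear convergence, robustly.** For uniform marginals and an open set of costs and starting points, the error of S5N with its default settings is of exact order $4^{-k}$ (Theorem 2).
2. **Full steps can lose the whole advantage over gradient descent.** The full-step iteration can contract by $1-\Theta(n^{-2})$ forever, while the objective decreases at every step (Theorem 3).
3. **Any fixed damping removes the dependence of the rate on the problem.** Backtracking from $\bar\eta<1$ gives the Q-linear factor $1-\bar\eta$ exactly (Theorem 1).
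4. **A step size rule alone gives quadratic convergence.** It attains any prescribed Q-order in $(1,1+\delta)$, from every starting point, on every QROT problem (Theorem 1).

On the problems of Theorem 3, full steps need order $n^2$ iterations for each further digit. Steps of size $0.99$ eventually gain two digits per iteration.

## 2 The Damped S5N Method

### 2.1 Piecewise Quadratic Objectives

Let $A$ be a matrix with $N$ rows, and consider

$$f(x)=\tfrac12\|(Ax-c)_+\|^2-b^Tx. \tag{1}$$

This is the dual of Euclidean projection onto the polyhedron $\{s\ge0:A^Ts=b\}$. Our only assumption is that the set $\mathcal X$ of minimizers is nonempty. Write $f^*$ for the minimum value. The gradient, active set and generalized Hessian are

$$g(x)=A^T(Ax-c)_+-b,\qquad J(x)=\{i:(Ax-c)_i\ge0\},\qquad V(x)=A_{J(x)}^TA_{J(x)}.$$

For QROT, $V(x)$ is the matrix used in Proposition 1 of the S5N paper.

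We write $\asymp$ for equality up to positive constant factors. On each sublevel set, a convex piecewise quadratic function with a minimizer satisfies $f-f^*\ge \mathrm{const}\cdot\operatorname{dist}(\cdot,\mathcal X)^2$ with a positive constant (W. Li, 1995; see also Ding et al., 2026, Lemma 3). By convexity and the Lipschitz continuity of $g$, it follows that on each sublevel set

$$F(x):=\sqrt{f(x)-f^*}\ \asymp\ \|g(x)\|\ \asymp\ \operatorname{dist}(x,\mathcal X). \tag{2}$$

### 2.2 The Algorithm

A subscript $k$ denotes evaluation at $x^k$. The shifted Newton iteration is

$$x^{k+1}=x^k+\eta^kp^k,\qquad p^k=-(V_k+\lambda_kI)^{-1}g_k. \tag{3}$$

S5N takes $\lambda_k=\mu_k\|g_k\|^\delta$ and monitors the ratio

$$\rho_k=\frac{f_k-f(x^k+\eta^kp^k)}{f_k-Q_k(\eta^kp^k)},\qquad Q_k(p)=f_k+g_k^Tp+\tfrac12p^TV_kp.$$

Given $\mu_0,\kappa>0$ and $\rho_0\in(0,\frac12)$, it sets

- $\mu_{k+1}=4\mu_k$ if $\rho_k<\rho_0$;
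- $\mu_{k+1}=\max\{\mu_k/2,\kappa\}$ if $\rho_k\ge1-\rho_0$;
- $\mu_{k+1}=\mu_k$ otherwise.

As in the S5N paper, $\rho_0$ denotes the threshold. The step is discarded if $\rho_k\le0$. That paper takes $\delta\in[1,2]$, while we allow any $\delta>0$. We stop only when $g_k=0$.

### 2.3 Step Size Selection

We change only the choice of $\eta^k$.

---
**Algorithm 1** Damped step size selection

**Input:** $\bar\eta\in(0,1)$ and, for the adaptive rule, $q\in(1,1+\delta)$.

1. Under the *fixed rule*, or when $k=0$, set $\hat\eta^k=\bar\eta$. Otherwise use the *adaptive rule*
$$\hat\eta^k=\max\Big\{\bar\eta,\ 1-\big(\|g_k\|/\|g_{k-1}\|\big)^q\Big\}.$$
2. Return the first $\eta^k\in\{\hat\eta^k,\hat\eta^k/2,\hat\eta^k/4,\dots\}$ for which $\rho_k\ge\rho_0$.

---

Each iteration still solves one linear system, and the selection uses only function values.

The reason for damping is as follows. Consider an active entry of $Ax-c$ that vanishes at the limit. A full step reduces it to $O(\lambda_k)$ times the current error. Its new sign is set by the shift term, so the entry may leave the active set and have to be found again. A damped step retains the fraction $1-\eta^k$ of the entry. This keeps the large entries active, provided that it dominates the effect of all later shifts.

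### 2.4 Convergence Analysis

**Theorem 1.** *Apply S5N with Algorithm 1 to (1), from any $x^0$, and suppose that it does not reach a minimizer in finitely many steps. Then $\inf_k\eta^k>0$, the iterates converge to some $x^*\in\mathcal X$, and $\eta^k=\hat\eta^k$ for all large $k$. Moreover, the limit*

$$\lim_{k\to\infty}\frac{x^k-x^*}{\prod_{l<k}(1-\eta^l)} \tag{4}$$

*exists and is nonzero. The rates are as follows.*

*(i) Under the fixed rule, $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to1-\bar\eta$.*

*(ii) Under the adaptive rule, $\|x^{k+1}-x^*\|/\|x^k-x^*\|^q$ has a finite positive limit.*

The choice $\delta=q=2$ lies in the parameter range of S5N and gives Q-quadratic convergence. The proof also shows that $\operatorname{dist}(x^k,\mathcal X)\asymp\|x^k-x^*\|$.

## 3 The Sparse Optimal Transport Problem

For a cost matrix $C\ge0$, probability vectors $\nu,\nu'$ and $\gamma>0$, the QROT dual objective is

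$$f(\alpha,\beta)=\tfrac12\sum_{i,j}(\alpha_i+\beta_j-C_{ij})_+^2-\gamma\nu^T\alpha-\gamma\nu'^T\beta.$$

It has the form (1) and attains its minimum, so Theorem 1 covers every QROT problem.

For the lower bounds, take $n\times n$ costs, uniform marginals and any fixed $\gamma>0$. Fix also $\bar\mu,\delta>0$. A *full-step run* is a sequence (3) with

$$\eta^k=1,\qquad 0<\lambda_k\le\bar\mu\|g_k\|^\delta\quad\text{for all }k.$$

The shifts may be chosen adaptively and may be arbitrarily small.

**Theorem 2.** *For every $n\ge5$ there is a nonempty open set of pairs $(C,x^0)$ on which every full-step run satisfies*

$$\operatorname{dist}(x^k,\mathcal X)\asymp4^{-k}\qquad\text{and}\qquad\rho_k\ge0.9\quad\text{for all }k.$$

*If $\bar\mu\ge\max\{\mu_0,\kappa\}$, then S5N with its original step size selection generates such a run.*

With the default parameters, S5N rates every one of these steps as very successful, so its safeguards never intervene. On larger problems the full step can be much slower.

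**Theorem 3.** *There are absolute constants $c_1,c_2,n_0>0$ with the following property. For every $n\ge n_0$ there is a nonempty open set of pairs $(C,x^0)$ on which every full-step run satisfies*

$$1-\frac{c_1}{n^2}\ \le\ \frac{f_{k+1}-f^*}{f_k-f^*}\ \le\ 1-\frac{c_2}{n^2}\qquad\text{for all }k\ge0. \tag{5}$$

*Gradient descent from the same point, with an absolute constant as step size, also satisfies the upper bound in (5). If $\bar\mu\ge\max\{\mu_0,\kappa\}$ and $\rho_0\le c_2/n^2$, then S5N with its original step size selection generates such a run.*

In both theorems, $x^0$ can be taken arbitrarily close to $\mathcal X$. The restriction on $\rho_0$ in Theorem 3 matters. With the default $\rho_0=1/4$, S5N would react to the slow progress by enlarging its shifts, and we do not analyze the resulting run.

The constructions use the fact that, near a solution, a full step nearly averages the dual error over the components of the active graph. We arrange for these components to split and merge periodically. A star with four leaves gives Theorem 2. A long path with pairs of leaves makes the error diffuse along the path, and gives Theorem 3.

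## 4 Related Work

**Shifted Newton methods.** For smooth convex functions, D.-H. Li et al. (2004) obtain quadratic convergence under an error bound. Lee and Wright (2026) obtain superlinear rates with weaker continuity of the Hessian. J. Hu et al. (2022) treat semi-smooth equations through strict complementarity or smoothness on an active manifold. Their basic iteration, with shift $\|g_k\|$ and exact solves, is a full-step run. Theorems 2 and 3 show that the error bound alone does not make it fast. Lorenz et al. (2021) use a fixed shift for QROT and note a local linear rate.

**Degenerate projections.** The closest positive results are those of H. Hu et al. (2024) for doubly stochastic matrices and of Ding et al. (2026) for general polyhedra. They obtain superlinear convergence without regularity by moving each iterate to an extreme point at which a nonsingular generalized Hessian is available. Ding et al. allow inexact solves and more general polyhedral constraints than (1). For the class (1), Theorem 1 removes the need for this correction and identifies the exact order of convergence.

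**Step size rules.** For $b=0$, Han (1980) proved finite termination with minimum-norm Newton directions and exact line search; see also Bramley and Winnicka (1996). The idea that a short step preserves active constraints comes from this line of work, in which there is no shift. The power of the residual ratio in Algorithm 1 is borrowed from Eisenstat and Walker (1996). They use it as an upper bound on the error of a linear solve. We need it as a lower bound on the damping.

**Slow convergence and cycling.** Linear convergence of Newton-type methods is known at solutions where the error bound fails (Fischer et al., 2019). Semi-smooth Newton iterations can also cycle away from the solution (Ben Gharbia and Gilbert, 2012). In our examples the error bound holds, the objective decreases and the iterates converge. Only the active set cycles.

## 5 Conclusion

For degenerate sparse transport, the worst-case local rate of the shifted Newton method is discontinuous in the step size. The factor $1-\bar\eta$ tends to zero as $\bar\eta\uparrow1$, while the full step can give $1-\Theta(n^{-2})$. Approaching one at a controlled speed gives quadratic convergence on every instance.

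These results assume exact linear solves. Theorem 1 does not bound the time needed to reach the asymptotic regime, and we do not claim that Theorem 3 gives the slowest possible full-step rate.

## A Additional Definitions

Consider a forest with directed arcs and a positive integer weight $w_o$ at each node $o$. The *difference* of a node function across an arc is its value at the tail minus its value at the head.

For an arc set $J$, the operator $P_J$ replaces a function by its weighted mean on each connected component of $J$. Nodes isolated in $J$ keep their values. The *flow* on an arc $a\in J$ in the step $v\mapsto P_Jv$ is

$$\phi_a=\sum_o w_o\,(v-P_Jv)_o,$$

where the sum runs over the nodes of the component of $a$ on the tail side of $a$. The flow also equals the total gain on the head side.

**Definition 1.** A *cycle* with period $T$ and rate $\theta\in(0,1)$ consists of nonempty arc sets $J_k$ and node functions $v^k$, $k\in\mathbb Z$, with weighted mean zero on each tree, such that

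$$J_{k+T}=J_k,\qquad v^{k+1}=P_{J_k}v^k,\qquad v^{k+T}=\theta^Tv^k,$$

and the following conditions hold.

(a) Each $a\in J_k$ has nonzero flow $\phi_a^k$ in step $k$, and $a\in J_{k+1}$ exactly when $\phi_a^k>0$.

(b) Each $a\notin J_k$ is of one of two kinds.

- The difference of $v^{k+1}$ across $a$ is nonzero, and $a\in J_{k+1}$ exactly when it is positive.
- The arc is *dormant*: $a\notin J_{k+1}$, and for some $l<k$ we have $a\in J_l$ while both ends of $a$ are isolated in $J_{l+1},\dots,J_k$.

(c) The powers of $\theta^{-T}P_{J_{T-1}}\cdots P_{J_0}$ are bounded on functions with mean zero on each tree.

The *energy* $E_k$ is half the sum of the squared differences of $v^k$ across the arcs of $J_k$. It is positive by (a).

## B Proofs of Theorems

### B.1 Technical Lemmas

Let $L=\|A\|^2$, and let $\sigma$ be the smallest positive eigenvalue of any of the matrices $A_J^TA_J$. A dagger denotes the pseudoinverse. Implied constants never depend on the iteration index.

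**Lemma 1.** *Let $x^*\in\mathcal X$, and let $J_+$ and $J_\circ$ index the positive and zero entries of $Ax^*-c$. For $x=x^*+z$ in a small ball around $x^*$, put $J=J(x)$, $V=V(x)$ and $e=(Ax-c)_+-(Ax^*-c)_+$.*

*Then $e$ equals $Az$ on $J_+$, equals $(Az)_+$ on $J_\circ$, and vanishes elsewhere. In particular, $e_J=A_Jz$ and $e$ vanishes off $J$. Moreover,*

$$g(x)=A^Te=Vz,\qquad f(x)-f^*=\tfrac12\|e\|^2,\qquad Q(p)-f^*=\tfrac12\|A_J(z+p)\|^2.$$

*If $P$ is the orthogonal projector onto $\ker V$, the direction $p$ in (3) satisfies*

$$z+p=\lambda(V+\lambda I)^{-1}z=Pz+\xi, \tag{6}$$

*where $\xi\in\operatorname{range}V$, $\|\xi\|\le\lambda\|z\|/\sigma$, and $\xi=\lambda V^\dagger z+O(\lambda^2\|z\|)$.*

*Proof.* Take a ball on which the nonzero entries of $Ax^*-c$ keep their signs. This gives the description of $e$. With $s^*=(Ax^*-c)_+$, we have $b=A^Ts^*$ and $b^Tz=\langle s^*,e\rangle$. The formulas for $g$, $f$ and $Q$ follow. Diagonalizing $V$ gives (6). ∎

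**Lemma 2.** *In the setting of Theorem 1, we have $\lambda_k\asymp F_k^\delta$ and $\inf_k\eta^k>0$, and $F_{k+1}\le\vartheta F_k$ for some $\vartheta<1$. The iterates converge to a minimizer $x^*$, and $\|x^k-x^*\|\asymp F_k$.*

*Proof.* Every step has $\rho_k\ge\rho_0$. Hence $f$ decreases and $\mu_k$ stays between $\mu_0$ and $\kappa$. By (2), $\lambda_k\asymp F_k^\delta$.

We claim that $\|p^k\|=O(\|g_k\|)$. The projection of $g_k$ onto $\ker V_k$ equals that of $-b$, so it takes finitely many values. It therefore vanishes when $\|g_k\|$ is below some positive threshold, and then $\|p^k\|\le\|g_k\|/\sigma$. Above the threshold, $\lambda_k$ is bounded below and $\|p^k\|\le\|g_k\|/\lambda_k$. This proves the claim.

Put $D_k=-g_k^Tp^k\ge\|g_k\|^2/(L+\lambda_k)$. For $0<\eta\le1$, the predicted decrease lies in $[\eta D_k/2,\eta D_k]$. The actual decrease is at least

$$\eta D_k-\tfrac L2\eta^2\|p^k\|^2\ge\eta D_k(1-O(\eta)).$$

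So all step sizes below a fixed constant pass the test, and $\inf_k\eta^k>0$.

It follows that $f_k-f_{k+1}\ge\mathrm{const}\cdot\|g_k\|^2$, and (2) gives $F_{k+1}\le\vartheta F_k$. Thus $\sum_{l\ge k}\|p^l\|=O(F_k)$. This proves convergence and $\|x^k-x^*\|=O(F_k)$. The reverse bound follows from (2). ∎

For large $k$, apply Lemma 1 at this limit $x^*$, and put

$$\epsilon_k=1-\eta^k,\qquad\tau_k=\prod_{l<k}\epsilon_l,\qquad u^k=e^k/\tau_k,\qquad U_k=\|u^k\|_\infty.$$

By (6),

$$z^{k+1}=\epsilon_kz^k+\eta^k(P_kz^k+\xi^k). \tag{7}$$

The next lemma is the main step toward Theorem 1.

**Lemma 3.** *We have $U_k\asymp1$ and $\sum_k\lambda_k/\epsilon_k<\infty$, and the sequence $u^k$ converges.*

*Proof.* **Step 1: one-step estimates.** Let $J=J(x^k)$. Multiply (7) by $A_J$, which annihilates $P_kz^k$. The positive part is 1-Lipschitz and $e^k_i\ge0$ on $J_\circ$, so

$$|u_i^{k+1}-u_i^k|=O(\lambda_kU_k/\epsilon_k)\qquad\text{for }i\in J(x^k). \tag{8}$$

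Using $e^k_i\ge0$ on $J_\circ$ again, together with (6), we get

$$\langle e^{k+1},e^k\rangle\ge\langle A_Jz^{k+1},A_Jz^k\rangle\ge\Big(\epsilon_k+\frac{\eta^k\lambda_k}{L+\lambda_k}\Big)\|e^k\|^2.$$

Hence $\|u^k\|$ is nondecreasing, and

$$U_k\ge U_K/\sqrt N\quad(k\ge K),\qquad F_{k+1}\ge\mathrm{const}\cdot F_k^{1+\delta}. \tag{9}$$

**Step 2: summability.** Let $r_k=F_k/F_{k-1}\le1$. Under the fixed rule, choose any $q\in(1,1+\delta)$. Both rules then give $\epsilon_k\ge\mathrm{const}\cdot r_k^q$. So there is $K_1\ge1$ with

$$U_{k+1}/U_k\le\sqrt N\,r_{k+1}/\epsilon_k\le K_1r_{k+1}/r_k^q. \tag{10}$$

Fix $\delta'\in(q-1,\delta)$, and then $r_*\in(0,1)$ with $K_1r_*^{1+\delta'-q}\le1$. Put

$$\bar r_k=\min\{r_k,r_*\},\qquad \zeta_k=F_k^\delta/\bar r_k^{\,q}.$$

Then $\lambda_k/\epsilon_k=O(\zeta_k)$. By (9), $\bar r_k\ge\mathrm{const}\cdot F_k^{\delta/(1+\delta)}$. Since $q<1+\delta$, the number $\zeta_k$ is at most a constant times a positive power of $F_k$. Therefore $\sum_k\zeta_k<\infty$.

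**Step 3: a potential.** Call step $k$ a *jump* if the maximum $U_{k+1}$ is attained at an index outside $J(x^k)$. If step $k$ is not a jump, (8) gives $U_{k+1}\le(1+O(\zeta_k))U_k$. Define

$$\Psi_k=F_k^{\delta'}U_k/\bar r_k^{\,q},\qquad\text{so that}\qquad\zeta_kU_k=F_k^{\delta-\delta'}\Psi_k.$$

By (10),

$$\frac{\Psi_{k+1}}{\Psi_k}=r_{k+1}^{\delta'}\,\frac{U_{k+1}}{U_k}\Big(\frac{\bar r_k}{\bar r_{k+1}}\Big)^q\le K_1\frac{r_{k+1}^{1+\delta'}}{\bar r_{k+1}^{\,q}}.$$

If $r_{k+1}\le r_*$, this ratio is at most one. If $r_{k+1}>r_*$, it is at most $K_1r_*^{-q}$, and the middle expression shows that it is also at most $U_{k+1}/U_k$. So $\Psi$ grows by at most a fixed factor at a jump, and by at most $1+O(\zeta_k)$ at any other step.

**Step 4: there are finitely many jumps.** Suppose otherwise. For large $K$, let $k_1<\dots<k_{N+1}$ be the first $N+1$ jumps from time $K$ on. By Step 3, $\Psi_k=O(\Psi_K)$ for $K\le k\le k_{N+1}$, with a constant independent of $K$. Since $F_k$ decreases geometrically,

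$$\sum_{k=K}^{k_{N+1}}\zeta_kU_k=O\big(F_K^{\delta-\delta'}\Psi_K\big)=O(\zeta_KU_K)=o(U_K). \tag{11}$$

Each jump has an inactive index attaining the maximum. Two of the jumps, say $k'<k''$, have the same index $i$. By (9), $|u_i^{k'+1}|\ge U_K/\sqrt N$. As long as $u_i^k\ne0$, the index $i$ is active and (8) applies. For large $K$, (11) shows that the total change of $u_i$ from time $k'+1$ to time $k''$ is less than $U_K/\sqrt N$. Hence $i\in J(x^{k''})$, a contradiction.

After the last jump, $U_{k+1}\le(1+O(\zeta_k))U_k$, so $U_k$ is bounded. By (9), it is also bounded away from zero.

Finally, $u_i^{k+1}\ge u_i^k-O(\zeta_k)$ for every $i$. For active $i$ this follows from (8), and for inactive $i$ we have $u_i^k=0\le u_i^{k+1}$. A bounded sequence with summable decreases converges. ∎

The last lemma turns a cycle into an open set of transport problems.

**Lemma 4.** *Let a cycle be given on a forest of total weight $n$, and let $\varepsilon>0$. There are $t>0$ and a nonempty open set of pairs $(C,x^0)$, for $n\times n$ QROT with uniform marginals, on which every full-step run satisfies*

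$$\Big|\frac{f_k-f^*}{t^2E_k}-1\Big|\le\varepsilon\qquad\text{for all }k\ge0.$$

*The starting points can be taken arbitrarily close to $\mathcal X$, and the runs stay in a ball on which Lemma 1 applies.*

*Proof.* **Step 1: the costs.** Give node $o$ its own $w_o$ rows and $w_o$ columns. They form a diagonal block of the cost matrix. Represent an arc by the entry in the first row of its tail and the first column of its head. Let the cost be

- $\gamma-\gamma/(nw_o)$ on the block of $o$;
- $\gamma$ on the arc entries;
- $2\gamma$ elsewhere.

At $\alpha=\gamma\mathbf 1$, $\beta=0$, the residual $\alpha_i+\beta_j-C_{ij}$ is positive on the blocks, zero on the arcs and negative elsewhere. Its positive part has all row and column sums equal to $\gamma/n$, so this point is a minimizer.

Now perturb $C$. In each block, the linear equations for the row and column sums determine $(\alpha,\beta)$ up to adding a constant to $\alpha$ and subtracting it from $\beta$. Since the arcs form a forest, these constants can be chosen, continuously in $C$, to make every arc residual zero. So each nearby $C$ has a minimizer $x^*(C)$ with the same sign pattern.

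Use the coordinates $z=(\alpha-\alpha^*,\beta^*-\beta)$. Near $z=0$, the arc with entry $(i,j)$ is active exactly when $z_i\ge z_j$. The matrix $V$ is the Laplacian of a graph on $2n$ vertices, consisting of a complete bipartite graph for each node together with the active arcs.

By (6), a full step multiplies $z$ by $\lambda(V+\lambda I)^{-1}$. This matrix is symmetric and stochastic, and does not depend on $C$. In particular, the run stays in the ball of Lemma 1. We regard node functions as vectors that are constant on each block. On these vectors, the projector $P$ in (6) is the operator $P_J$ of Appendix A.

Adding a small constant to $z$ on one tree changes neither $f$ nor the steps. It therefore suffices to find an open set of starting vectors among those with mean zero on each tree.

**Step 2: the starting points.** Let $\mathcal O$ be the set of such vectors within distance less than $\varepsilon_0$ of $v^0$ that satisfy two conditions.

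- For each arc of $J_0$, all values on its tail exceed all values on its head.
- For every other arc, the reverse strict inequalities hold.

By (a) and (b), $v^0$ satisfies the corresponding weak inequalities. On a forest, the differences across arcs can be perturbed independently. So $\mathcal O$ is nonempty and open. Take $z^0\in t\mathcal O$.

Choose $\varepsilon_1$ small, and then $\varepsilon_0$ and $t$ much smaller. We show by induction that, for all $k\ge0$,

$$\text{the active arcs at }z^k\text{ are }J_k,\qquad\|z^k/t-v^k\|\le\varepsilon_1\theta^k. \tag{12}$$

Since $f_k-f^*=\frac12(z^k)^TV_kz^k$ and $E_k\asymp\theta^{2k}$, this will prove the lemma.

**Step 3: the error bound in (12).** Assume (12) up to time $k$. For $l\le k$ we have $\lambda_l=O(t^\delta\theta^{\delta l})$ and $z^{l+1}=P_lz^l+\xi^l$. Here $\xi^l$ has mean zero on each tree and norm $O(\lambda_lt\theta^l)$. By (c), a product of $j$ consecutive projectors has norm $O(\theta^j)$ on such vectors. Summing the propagated errors gives

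$$\|z^{k+1}/t-v^{k+1}\|=O\big((\varepsilon_0+t^\delta)\theta^{k+1}\big)\le\varepsilon_1\theta^{k+1}.$$

**Step 4: the active arcs.** Put $y^l=V_l^\dagger v^l$, so that $V_ly^l=v^l-v^{l+1}$. Let $a\in J_l$ have entry $(i,j)$. Summing this equation over the tail side of $a$ gives $y_i^l-y_j^l=2\phi_a^l$. By (6), for $0\le l\le k$,

$$z^{l+1}=P_lz^l+t\lambda_l\Big(y^l+O\big((\varepsilon_1+t^\delta)\theta^l\big)\Big). \tag{13}$$

The first term is constant on the component of $a$, and $|\phi_a^l|\asymp\theta^l$. Taking $l=k$, we see that an arc of $J_k$ stays active exactly when its flow is positive. An arc outside $J_k$ with nonzero difference in $v^{k+1}$ has the correct sign by Step 3.

It remains to treat a dormant arc $a$, with $l$ as in (b). If $l<0$, its ends have been isolated since time zero. The step matrices are stochastic, so the inequalities defining $\mathcal O$ persist and $a$ is inactive.

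Suppose $l\ge0$. Consider either end of $a$, with weight $w$, first row $i$ and first column $j$. Let $\phi_{\rm in}$ and $\phi_{\rm out}$ be the total flows on its incoming and outgoing arcs in $J_l$. Both are nonpositive by (a), since the node is isolated in $J_{l+1}$.

Let $\Delta$ be the Laplacian of the node's complete bipartite graph, and let $\bar y$ be the mean of $y^l$ on the node. Since $V_ly^l$ is constant on the node, we have there

$$y^l-\bar y\mathbf 1=2\Delta^\dagger(\phi_{\rm in}\mathbf 1_j-\phi_{\rm out}\mathbf 1_i).$$

The diagonal of $\Delta^\dagger$ is positive, and $\Delta^\dagger_{ij}=-1/(4w^2)$. Hence $y_j^l\le\bar y\le y_i^l$. Applying this at both ends of $a$ gives

$$\bar y_{\rm tail}-\bar y_{\rm head}\le2\phi_a^l<0.$$

By (13), the mean of $z^{l+1}$ on the tail is below its mean on the head by at least a constant times $t\lambda_l\theta^l$. The deviations from these means are $O(t\lambda_l\theta^l)$. Steps $l+1,\dots,k$ preserve both means and shrink the deviations by a factor $O(t^\delta)$. So $a$ is inactive at $z^{k+1}$, which completes the induction. ∎

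### B.2 Proof of Theorem 1

Put $y^k=z^k/\tau_k$. By Lemmas 2 and 3, $\|y^k\|\asymp1$. Equation (7) becomes

$$y^{k+1}=y^k+\omega^k+O(\lambda_k/\epsilon_k),\qquad\omega^k=(\eta^k/\epsilon_k)P_ky^k.$$

Since $\langle y^k,\omega^k\rangle\ge0$ and $y^{k+1}$ is bounded,

$$\|y^{k+1}\|^2\ge\|y^k\|^2+\|\omega^k\|^2-O(\lambda_k/\epsilon_k).$$

Summing over $k$ shows that $\omega^k\to0$. Thus $P_ky^k\to0$ and $y^{k+1}-y^k\to0$.

With $J=J(x^k)$, we have $y^k=P_ky^k+A_J^\dagger u_J^k$. Since $u^k$ converges, $y^k$ has finitely many limit points. It is bounded and its increments tend to zero, so it converges. This proves (4).

Next, $P_ky^k\to0$ and (6) give $p^k=-z^k+o(\|z^k\|)$. The first trial point therefore has error $(1-\hat\eta^k)z^k+o(\|z^k\|)$. By Lemma 1, $e$ is a positively homogeneous Lipschitz function of $z$. So the actual and the predicted decrease both equal

$$\big(1-(1-\hat\eta^k)^2+o(1)\big)F_k^2.$$

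Since $\hat\eta^k\ge\bar\eta$, their ratio tends to one. Hence $\eta^k=\hat\eta^k$ for large $k$, and (4) gives (i).

For (ii), note that $g_k/\tau_k=A^Tu^k$ converges, and that its limit is nonzero by (2) and Lemma 3. Therefore

$$\big(\|g_{k+1}\|/\|g_k\|\big)^q=(1+o(1))\,\epsilon_k^q<1-\bar\eta$$

for large $k$, because $\epsilon_k\le1-\bar\eta$ and $q>1$. So eventually $\tau_{k+1}/\tau_k=(\|g_k\|/\|g_{k-1}\|)^q$, which means that $\tau_{k+1}/\|g_k\|^q$ is eventually constant. Thus $\tau_{k+1}/\tau_k^q$ has a finite positive limit, and (4) gives (ii). ∎

### B.3 Proof of Theorem 2

Take a star with center $o$ and leaves $\ell_j$, $j\in\mathbb Z/4$, all of weight one. The arcs are $\ell_j\to o$ for even $j$ and $o\to\ell_j$ for odd $j$. Let $J_k$ contain every arc except that of $\ell_{k+1}$, and put

$$v^k=(-\tfrac14)^k\,(5\cdot\mathbf 1_{\ell_k}-\mathbf 1).$$

Let $k$ be even, and ignore the positive scale factor. The step replaces the values $4,-1,-1,-1$ on $\ell_k,o,\ell_{k+2},\ell_{k+3}$ by $\frac14$, and leaves $-1$ on $\ell_{k+1}$. The result is $v^{k+1}$. The four arcs behave as follows.

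- The leaf $\ell_k$ falls, so $\ell_k\to o$ has positive flow.
- The leaf $\ell_{k+3}$ rises, so $o\to\ell_{k+3}$ has positive flow.
- The leaf $\ell_{k+2}$ rises, so $\ell_{k+2}\to o$ has negative flow.
- The new difference across $o\to\ell_{k+1}$ is positive.

For odd $k$, both the signs and the orientations are reversed. So (a) and (b) hold. Condition (c) holds because $P_{J_3}$ maps all mean-zero functions to multiples of $v^0$.

This is a cycle of rate $\frac14$, with $E_k=\frac{25}2\cdot16^{-k}$. Add $n-5$ isolated nodes of weight one and apply Lemma 4 with a small $\varepsilon$. By (2), $\operatorname{dist}(x^k,\mathcal X)\asymp4^{-k}$.

By Lemma 1, the predicted decrease is at most $f_k-f^*$. Hence every step that lowers $f$ satisfies

$$\rho_k\ge1-\frac{f_{k+1}-f^*}{f_k-f^*}. \tag{14}$$

The right side is close to $15/16$. By induction, S5N selects and accepts every full step and keeps $\mu_k\le\max\{\mu_0,\kappa\}$. ∎

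### B.4 Proof of Theorem 3

**Step 1: the tree.** Take the directed path $7\to8\to\dots\to10M+3$. Call the node $10j$ the $j$-th *hub*, for $1\le j\le M$. Attach two leaves to each hub, with arcs $\ell_j^-\to10j\to\ell_j^+$.

Give weight $W$ to the leaves, to the two ends of the path, and to the path nodes congruent to $0,\pm1$ or $5$ modulo $10$. All other nodes have weight one. Here $W$ is a sufficiently large absolute constant, fixed in Step 2.

We describe positions relative to a hub, and intersect all intervals with the path. The set $J_k$ has one nontrivial component for each hub:

| $k \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| path nodes | $[-5,0]$ | $[-6,1]$ | $[-7,2]$ | $[0,5]$ | $[-1,6]$ | $[-2,7]$ |
| leaves | both | $\ell^+$ | $\ell^-$ | both | $\ell^-$ | $\ell^+$ |

Let $R$ reflect the path, exchange the two kinds of leaves and negate all values. It preserves differences and flows, and it exchanges steps $0,1,2$ with steps $3,4,5$.

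A function in the range of $P_{J_5}$ has some value $b_0$ at the first end node. Around hub $j$, it has a value $b_j$ on $[-2,7]$ and $\ell_j^+$, and a value $b_j+h_j$ on $\ell_j^-$. Put $d_j=b_{j-1}-b_j$. Then $(d,h)\in\mathbb R^{2M}$ are coordinates on the mean-zero functions of this form. The map

$$H=RP_{J_2}P_{J_1}P_{J_0}$$

preserves this space, and a full period acts on it as $H^2$. Define the cone

$$\mathcal K=\{(d,h):0\le h_j\le d_j/10\text{ for all }j\}.$$

**Step 2: half a period.** Start in $\mathcal K$. Steps $0,1,2$ act separately on the blocks formed by $[-7,2]$ and the two leaves of one hub. They leave the last end node unchanged.

Fix hub $j$, subtract $b_j$, and drop the index $j$. The initial values are $d$ on $[-7,-3]$, $h$ on $\ell^-$, and zero on the rest of the block. Let $m_0,m_1,m_2$ be the three successive averages. Each average involves five nodes of weight $W$ and at most six of weight one. For the first hub, the end node at position $-3$ takes the place of the heavy node at $-5$. Up to errors $O(d/W)$,

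$$m_0=\frac{d+h}5,\qquad m_1=\frac45m_0,\qquad m_2=\frac{4m_1+m_0}5=\frac{21}{25}m_0.$$

Put $h'=m_2-m_1$. Fix $W$ so large that, whenever $d>0$,

$$h<m_0<\frac d4,\qquad\frac d{10}<m_1<m_2<m_0,\qquad\frac dW<h'<\frac{m_2}{10}. \tag{15}$$

After the three steps, the difference across the arc $(2,3)$ of hub $j$ is

$$d_j'=m_{2,j}+(d_{j+1}-m_{2,j+1}),$$

where the bracket is omitted for $j=M$. The coordinates of $H(d,h)$ with index $M+1-j$ are $(d_j',h_j')$.

By (15), $H$ preserves $\mathcal K$. Moreover, $d_j>0$ implies $0<h_j'<d_j'/10$ and, if $j>1$, also $d_{j-1}'>0$. So each application of $H^2$ spreads positivity of $d_j$ to the neighboring indices, and a power of $H$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$.

The cone $\mathcal K$ is linearly isomorphic to an orthant. By the Perron–Frobenius theorem, $H$ has a simple dominant eigenvalue $\theta^3>0$ with an eigenvector $v^0$ in the interior of $\mathcal K$. This defines the functions $v^k$, with $v^{k+6}=\theta^6v^k$, and proves (c). Step 4 will show that $\theta<1$.

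**Step 3: conditions (a) and (b).** By symmetry it suffices to check three steps. We use (15) throughout, and omit arcs that are absent at the ends of the path.

*The step $k=0$.* The nodes in $[-5,-3]$ fall, and all other nodes of the component rise. So its path arcs and $0\to\ell^+$ have positive flow, while $\ell^-\to0$ has negative flow.

The inactive arcs $(-6,-5)$ and $(0,1)$ acquire the positive differences $d-m_0$ and $m_0$. The remaining inactive arcs are $(1,2)$, $(2,3)$ and $(3,4)$. They belong to $J_{-1}$ and their ends are isolated in $J_0$, so they are dormant. This yields $J_1$.

*The step $k=1$.* Node $1$ rises, and all other nodes of the component fall. So its path arcs have positive flow, while $0\to\ell^+$ has negative flow.

The inactive arcs $(-7,-6)$, $(1,2)$ and $\ell^-\to0$ acquire the positive differences $d-m_1$, $m_1$ and $m_0-m_1$. The arc $(2,3)$ is still dormant. This yields $J_2$.

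*The step $k=2$.* Node $-7$ falls by $d-m_2$, the nodes in $[-6,1]$ rise by $h'$, node $2$ rises, and $\ell^-$ falls. So the flows on $(-7,-6)$, $(0,1)$, $(1,2)$ and $\ell^-\to0$ are positive. The flow on $(-6,-5)$ is $d-m_2-h'>0$. The flow on $(-5,-4)$ is

$$d-m_2-(1+W)h'<0,$$

and the flows on the following arcs up to $(-1,0)$ are smaller still. For the first hub, the arcs between $-3$ and $0$ have negative flow because their tail sides rise.

The inactive arcs $0\to\ell^+$ and $(2,3)$ acquire the positive differences $h'$ and $d'$. The arcs $(-7,-6)$ and $(-6,-5)$ are the arcs $(3,4)$ and $(4,5)$ of the preceding hub. This yields $J_3$.

**Step 4: the rate.** All implied constants in this step are absolute. Let $X_j$ be the set of nodes of the tree on the tail side of the arc $(-3,-2)$ of hub $j$. Put $S_j=\sum_{o\in X_j}w_ov_o^0$.

During one period, $X_j$ loses the mass $(1-\theta^6)S_j$. Its boundary arc is active only in steps $0,1,2$. Over those steps the earlier blocks conserve their mass, and the nodes in $[-7,-3]$ fall by $d_j-m_{2,j}$. Therefore

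$$(1-\theta^6)S_j\asymp d_j. \tag{16}$$

Put $X_i'=X_i\cup\{\ell_i^-\}$. The sets $X_1\subset X_1'\subset X_2\subset\cdots$ are nested. Up to an additive constant,

$$v^0=\sum_{i=1}^M\big((d_i-h_i)\mathbf 1_{X_i}+h_i\mathbf 1_{X_i'}\big).$$

Consider two nested sets of weights $s\le s'$ in a tree of total weight $n'$. Subtract the mean from the indicator of either set, and take the weighted sum over the other set. The result is $s(n'-s')/n'$.

The sets $X_i$ and $X_i'$ have weight $\asymp i$, and their complements have weight $\asymp M+1-i$. All coefficients in the expansion of $v^0$ are positive, so

$$S_j\asymp\sum_iG_{ji}d_i,\qquad G_{ji}=\frac{\min(i,j)\,\big(M+1-\max(i,j)\big)}{M+1}.$$

With (16), this gives $\theta<1$ and $d\asymp(1-\theta^6)Gd$ entrywise.

The matrix $G$ is the inverse of the tridiagonal matrix with entries $-1,2,-1$. It is symmetric, and its positive eigenvector $(\sin\frac{\pi j}{M+1})_j$ has eigenvalue $\asymp M^2$. Taking the inner product with this eigenvector gives

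$$1-\theta\asymp M^{-2}. \tag{17}$$

**Step 5: decrease at every step.** Take six disjoint copies of the tree. On copy $s\in\{0,\dots,5\}$, use the arc sets $J_{k+s}$ and the functions $\theta^{-s}v^{k+s}$. Together they form a cycle whose energy is

$$\sum_{s=0}^5\theta^{-2s}E_{k+s}=\mathrm{const}\cdot\theta^{2k},$$

because $\theta^{-2k}E_k$ has period six.

Given $n\ge n_0$, choose the largest $M$ for which the six copies have total weight at most $n$. Fill the remainder with isolated nodes of weight one. Then $M\asymp n$. Lemma 4, with $\varepsilon$ a small multiple of $n^{-2}$, and (17) give (5).

If $\rho_0\le c_2/n^2$, then (14) gives $\rho_k\ge\rho_0$ at every step. The statement about S5N follows by induction, as in Theorem 2.

**Step 6: gradient descent.** On the ball of Lemma 1, each $V$ is the Laplacian of a graph with $2n$ vertices and maximum degree at most $W+2$. So $g$ is Lipschitz there with constant $L'=2W+4$. A gradient step of size $1/L'$ maps $z$ to $(I-V/L')z$. It stays in the ball and lowers $f$ by at least $\|g\|^2/(2L')$.

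Every positive Laplacian eigenvalue of a graph with at most $2n$ vertices is at least $2-2\cos\frac\pi{2n}\ge n^{-2}$ (Fiedler, 1973). Hence

$$\|g\|^2=z^TV^2z\ge n^{-2}z^TVz=2n^{-2}(f-f^*).$$

Each gradient step therefore multiplies $f-f^*$ by at most $1-1/(L'n^2)$. Decreasing $c_2$ if necessary completes the proof. ∎
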